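\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\al}[1]{{\small\sf #1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}

\title{Optimal wall-clock complexity of parallel block-wise first-order methods
with fixed heterogeneous job durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
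The worst-case time needed to find an $\epsilon$-approximate critical point of a
smooth nonconvex function of several blocks of variables is determined up to universal
constant factors. The model has $P$ identical processors, on which a stochastic gradient
for block $\ell$ takes a fixed time $h_\ell$. The result holds for small $\epsilon$, large
dimension, known problem constants, and Frobenius or spectral block norms. The part of the
time which does not decrease with $P$ is proportional to the area of the union of the
rectangles $[0,h_\ell]\times[0,\lambda_\ell]$, where the $\lambda_\ell$ are the block
Lipschitz constants. The lower bound covers all randomized asynchronous algorithms and rests
on a new multiscale construction. It is attained by a synchronous method which skips blocks
at random. In this model, asynchrony can therefore improve the worst-case time by at most a
constant factor. On two blocks whose durations and Lipschitz constants differ by a factor $n$
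in opposite directions, lock-free methods with constant or \al{AdaNorm} stepsizes are
moreover slower than optimal by a factor of order at least $\sqrt n$.
\end{abstract}

\section{Introduction}

We are interested in the time it takes a parallel computer to find an approximate
first-order critical point of the smooth, possibly nonconvex problem
\begin{equation}\label{problem}
\min_{X=(X_1,\ldots,X_L)} F(X)=\E{f(X,\xi)},
\end{equation}
when the blocks $X_\ell$ are not equally expensive to process. This happens in deep learning
when some layers are updated by \al{Muon} \cite{Jordan} and others by a diagonal method.
Gratton and Toint \cite{GT} report update costs between $0.004$ and $580$ milliseconds within
a single network. Three ways of coping with such disparities have been proposed.
\begin{description}
\item[Waiting.] Every iteration updates all blocks, and lasts as long as the slowest.
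\item[Not waiting.] Each processor reads the shared variables, works on a block and writes
its result without regard for the others. No processor is idle, but gradients are stale.
\item[Skipping.] Iterations are synchronous, but each involves only some of the blocks.
\end{description}
The \al{ASADPREC} framework of \cite{GT} takes the second route. Its authors ask what is
gained by removing the barriers, and relate the gain in throughput to an Amdahl-type ratio
between the largest and the average cost. Their theory counts updates, however, and does not
say whether a higher throughput shortens the time to reach a given accuracy. Our purpose is to
settle this question in the worst case, for all algorithms at once.

Let us first recall what is known. Asynchronous block iterations are classical \cite{BT}, and
their lock-free form was popularized by \al{Hogwild!} \cite{Hogwild}. Sun, Hannah and Yin
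\cite{SHY} observed that expensive blocks suffer longer delays, and proved convergence without
assuming delays and blocks to be independent. Their rates are also expressed in updates.
Sampling blocks according to their Lipschitz constants goes back to Nesterov \cite{Nesterov}.
Sampling nested sets of blocks was analyzed by Szlendak, Gasanov and Richt\'arik \cite{RPT}
and extended to general norms in \al{Drop-Muon} \cite{Drop}, where the probabilities are
optimized for a serial cost model. These works compare sampling rules with each other. They
do not compare them with methods whose computations overlap in time.

Lower bounds for one block were obtained in \cite{CGT,CDHS} for exact gradients and in
\cite{ACDFSW} for stochastic ones, and parallel oracle models were studied in \cite{WWSMS}.
Tyurin and Richt\'arik \cite{TR} found the optimal time when \emph{processors} have different
speeds and all compute the full gradient; see \cite{STR} for non-Euclidean upper bounds. In
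that setting, Begunov and Tyurin \cite{BegT} showed that a synchronous method is optimal up to
a logarithmic factor. The situation is different when the \emph{blocks} are heterogeneous. A
slow processor can be ignored, whereas a slow block cannot.

Let block $\ell$ have duration $h_\ell$, Lipschitz constant $\lambda_\ell$ and noise level
$\sigma_\ell$, and let $\Delta$ bound the initial optimality gap. Define
\begin{equation}\label{AWS}
A=\mbox{area}\Big(\bigcup_{\ell=1}^L\,[0,h_\ell]\times[0,\lambda_\ell]\Big),\qquad
W=\sum_{\ell=1}^L\lambda_\ell h_\ell,\qquad
S=\sum_{\ell=1}^L\sigma_\ell\sqrt{\lambda_\ell h_\ell}.
\end{equation}
Our main result is that the optimal worst-case time on $P$ identical processors is, up to
universal constant factors,
\begin{equation}\label{Teps}
T_\epsilon=\frac{\Delta}{\epsilon^2}\left(A+\frac{W}{P}+\frac{S^2}{P\epsilon^2}\right).
\end{equation}
It assumes fixed durations, known constants, Frobenius or spectral block norms, large
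dimension, and $\epsilon^2$ at most a small multiple of $\Delta\min_\ell\lambda_\ell$. The
time $T_\epsilon$ is attained by skipping. We claim no novelty for the principle of that
method, and the lower bounds involving $W$ and $S$ adapt the technique of \cite{ACDFSW}. The
essential new step is the lower bound involving $A$. It shows that cheap and expensive blocks
can be coupled so that the progress made on them concurrently does not add up, however stale
information is used. We also prove, for two blocks, that the usual lock-free methods can miss
the optimal time by a polynomial factor. Table~\ref{tab} summarizes the noise-free case.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
strategy & time $\times\,\epsilon^2/\Delta$ & example & result\\
\hline
waiting & $\Theta(\max_\ell\lambda_\ell\,\max_\ell h_\ell)$ & $\Theta(n)$ & Corollary~\ref{cor}\\
lock-free, constant or \al{AdaNorm} steps ($L=P=2$) & $\Omega(\sqrt{\lambda_1\lambda_2}\,h_2)$
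 & $\Omega(\sqrt n)$ & Theorem~\ref{th:lockfree}\\
skipping & $\calO(A)$ & $\calO(1)$ & Theorem~\ref{th:upper}\\
any algorithm & $\Omega(A)$ & $\Omega(1)$ & Theorem~\ref{th:lower}\\
\hline
\end{tabular}
\caption{\label{tab}Worst-case times for exact gradients, $P\ge L$, small $\epsilon$ and large
dimension. The example has $L=2$, $(h_1,\lambda_1)=(1,1)$ and $(h_2,\lambda_2)=(n,1/n)$.}
\end{table}

Section~\ref{s:model} describes the model and the skipping algorithm. The optimal time is
established in Section~\ref{s:time} and lock-free methods are examined in
Section~\ref{s:lockfree}. Section~\ref{s:concl} concludes. Appendices~1 to~3 prove the general
lower bound and Appendix~4 that for lock-free methods.

\medskip\noindent
{\bf Notations:} Block $\ell$ belongs to $\R^{n_\ell\times m_\ell}$, equipped with the trace
inner product, a norm $\|\cdot\|_\ell$ and its dual $\|\cdot\|_{*,\ell}$. We write $G=\nabla F$
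and $\|G\|_*^2=\sum_\ell\|G_\ell\|_{*,\ell}^2$. An unmarked norm is the Euclidean norm or its
induced operator norm, and $\one_V$ is the indicator of the set $V$. A constant is
\emph{universal} if it depends on none of the data.

\section{The time model and the \textsf{SKIP} algorithm}\label{s:model}

A \emph{job} is a pair $(\ell,X)$. It occupies one of the $P$ processors for a time $h_\ell>0$
and, on completion, returns an estimate $\widetilde G_\ell$ of $G_\ell(X)$ based on a fresh
independent sample. An \emph{algorithm} decides when to start which jobs, when to stop and
which point to return. Its decisions may be arbitrary measurable functions of a random seed
and of the results of completed jobs. All other computation and communication is free, and the
algorithm knows the dimensions and all the constants below.

This covers stale gradients, inconsistent reads, momentum, preconditioning, and several
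processors working on the same block. As in the loop of \al{ASADPREC}, $h_\ell$ is the price
of obtaining any new information on the gradient for block $\ell$. A method which has a cheaper
way to process a block corresponds to other values of the constants.

We number the blocks so that $\lambda_1\ge\cdots\ge\lambda_L>0$, and set $\lambda_{L+1}=0$ and
$\bar h_\ell=\max_{j\le\ell}h_j$. Cutting the union in \eqref{AWS} into horizontal strips gives
\begin{equation}\label{strips}
A=\sum_{\ell=1}^L(\lambda_\ell-\lambda_{\ell+1})\,\bar h_\ell .
\end{equation}
Let $\calN_\ell$ be a normalization operator, that is $\|\calN_\ell(Z)\|_\ell\le1$ and
$\ip{Z,\calN_\ell(Z)}=\|Z\|_{*,\ell}$. For the spectral norm, $\calN_\ell(Z)$ is the polar
factor used by \al{Muon}.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
{\bf Algorithm 2.1: \al{SKIP}}\\[1mm]
Given: $X_0$ and $\epsilon>0$. Set $K=\lceil16\lambda_1\Delta/\epsilon^2\rceil$ and
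$b_\ell=\max\big[1,\lceil 20\,\sigma_\ell S/(\epsilon^2\sqrt{\lambda_\ell h_\ell})\rceil\big]$.\\
For $k=0,\ldots,K-1$,
\begin{enumerate}
\item draw $\omega_k$ uniformly in $(0,1]$ and set
$\calA_k=\{\ell\mid\lambda_\ell\ge\omega_k\lambda_1\}$;
\item queue $b_\ell$ jobs $(\ell,X_k)$ for each $\ell\in\calA_k$, and give the next job in the
queue to any free processor;
\item wait for all of them, and let $Z_{k,\ell}$ be the mean of the results for block $\ell$;
\item set $X_{k+1,\ell}=X_{k,\ell}-\lambda_\ell^{-1}\|Z_{k,\ell}\|_{*,\ell}\,\calN_\ell(Z_{k,\ell})$
for $\ell\in\calA_k$, and $X_{k+1,\ell}=X_{k,\ell}$ otherwise.
\end{enumerate}
Return one of $X_0,\ldots,X_{K-1}$, chosen uniformly at random.}}
\end{center}

\noindent
Two remarks are in order.
\begin{enumerate}
\item For exact gradients, $b_\ell=1$ and \al{SKIP} is an instance of the framework of
\cite{Drop}. It then needs no knowledge of the durations, and runs at most one job per block at
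a time.
\item If the normalization in Step~4 is charged as one more job on each active block, the time
bound proved below at most doubles.
\end{enumerate}

\section{The optimal time}\label{s:time}

The class of problems is defined by three conditions.

\begin{assumption}[Boundedness]\label{a1}
$F(X_0)-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Block-wise smoothness]\label{a2}
$F$ is differentiable and, for all $X$ and $X'$,
\[
\sum_{\ell=1}^L\frac1{\lambda_\ell}\|G_\ell(X)-G_\ell(X')\|_{*,\ell}^2
\le\sum_{\ell=1}^L\lambda_\ell\|X_\ell-X'_\ell\|_\ell^2 .
\]
\end{assumption}

\begin{assumption}[Variance]\label{a3}
The estimates are unbiased, and the mean $Z$ of the results of $b$ jobs $(\ell,X)$ satisfies
$\E{\|Z-G_\ell(X)\|_{*,\ell}^2}\le\sigma_\ell^2/b$.
\end{assumption}

\noindent
When all the $\lambda_\ell$ are equal, Assumption~\ref{a2} is the smoothness condition of
\cite{GT}. For the Frobenius norm, Assumption~\ref{a3} is the usual bound on the variance. For
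the spectral norm, it holds if $\sigma_\ell^2$ is $\min[n_\ell,m_\ell]$ times such a bound.

\begin{theorem}\label{th:upper}
Suppose that Assumptions~\ref{a1} to \ref{a3} hold and that $\epsilon^2\le\lambda_1\Delta$.
Then \al{SKIP} returns a point $X$ with $\E{\|G(X)\|_*^2}\le\epsilon^2$, and its expected
running time is at most $340\,T_\epsilon$.
\end{theorem}

\begin{proof}
Assumption~\ref{a2} implies that
$F(X+D)\le F(X)+\sum_\ell\big(\ip{G_\ell(X),D_\ell}+\frac12\lambda_\ell\|D_\ell\|_\ell^2\big)$.
For $\ell\in\calA_k$, let $z$, $g$ and $e$ be the dual norms of $Z_{k,\ell}$, $G_\ell(X_k)$ and
their difference. Since $z^2\ge\frac12g^2-e^2$, the $\ell$-th term of the sum is at most
\[
\frac{-\frac12z^2+ze}{\lambda_\ell}\le\frac{-\frac14z^2+e^2}{\lambda_\ell}
\le\frac{-g^2+10e^2}{8\lambda_\ell}.
\]
Block $\ell$ is active with probability $\lambda_\ell/\lambda_1$, and
$\sum_\ell\sigma_\ell^2/b_\ell\le\epsilon^2/20$. Hence
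\[
\E{F(X_{k+1})}\le\E{F(X_k)}-\frac1{8\lambda_1}\Big(\E{\|G(X_k)\|_*^2}-\frac{\epsilon^2}2\Big),
\]
and summing over $k$ gives the first claim.

All processors are busy until the last job of an iteration starts. As in \cite{Graham}, the
iteration therefore lasts at most
$\max_{\ell\in\calA_k}h_\ell+\frac1P\sum_{\ell\in\calA_k}b_\ell h_\ell$. By \eqref{strips}, the
expectation of this quantity is
\[
\frac1{\lambda_1}\Big(A+\frac1P\sum_{\ell=1}^L\lambda_\ell b_\ell h_\ell\Big)
\le\frac1{\lambda_1}\Big(A+\frac WP+\frac{20S^2}{P\epsilon^2}\Big).
\]
The second claim follows because $K\le17\lambda_1\Delta/\epsilon^2$.
\end{proof}

\begin{theorem}\label{th:lower}
There is a universal constant $c>0$ with the following property. Suppose that each
$\|\cdot\|_\ell$ is the Frobenius or the spectral norm, that $\epsilon^2\le c\lambda_L\Delta$,
and that $\min_\ell n_\ell$ exceeds a threshold depending only on $\epsilon$, $\Delta$, $P$ and
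the $(h_\ell,\lambda_\ell,\sigma_\ell)$. Then, for every algorithm, there is a problem
satisfying Assumptions~\ref{a1} to \ref{a3} on which
\[
\mathbb{P}\big[\mbox{the algorithm stops by time $c\,T_\epsilon$ and returns $X$ with }
\|G(X)\|_*\le\epsilon\big]\le\tfrac12 .
\]
This remains true if every job $(\ell,X)$ also returns the exact value $F(X)$.
\end{theorem}

\begin{proof}
See Appendices~1 to~3.
\end{proof}

\noindent
The two theorems match. By Markov's inequality, \al{SKIP} run with accuracy $\epsilon/3$
succeeds with probability at least $7/9$ within a universal multiple of $T_\epsilon$. The three
terms of \eqref{Teps} are a \emph{span}, which no number of processors reduces, and two kinds
of \emph{work}, which are shared between them, in the manner of Brent's bound \cite{Brent}.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{th:lower}, the following statements on worst-case times
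hold up to universal constant factors.
\begin{enumerate}
\item If all the $\lambda_\ell$ are equal, it is optimal to update all blocks synchronously at
every iteration, with batch sizes $b_\ell$, whatever the durations.
\item If $S=0$ and $P\ge L$, the best possible speedup over methods which run one job per block
and wait for all of them at each iteration is $\lambda_1\bar h_L/A$.
\item If $S=0$ and any two durations differ by a factor at least two, then a single processor
is as fast as any number of them.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $\calA_k$ always contains all blocks. In the second,
$W/P\le\max_\ell\lambda_\ell h_\ell\le A$. The methods which wait are algorithms for the model
in which all durations equal $\bar h_L$, whose area is $\lambda_1\bar h_L$, and \al{SKIP} with
all $\lambda_\ell$ replaced by $\lambda_1$ is one of them. In the third case, the rectangles
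$(\frac12h_\ell,h_\ell]\times[0,\lambda_\ell]$ are disjoint. Thus $W\le2A$ and
$T_\epsilon\le3A\Delta/\epsilon^2$ already for $P=1$.
\end{proof}

\noindent
Heterogeneous costs alone thus offer no worst-case speedup over waiting. The speedup in the
second statement is the ratio between the area of the bounding box of the rectangles and that
of their union. It is large only if the expensive blocks are also the smooth ones.

The span cannot be obtained by placing a separate hard problem on each block. Suppose that
$F=\sum_\ell F_\ell(X_\ell)$, with gaps $\Delta_\ell$ summing to at most $\Delta$, that $S=0$
and that $P=L$. Independent steepest-descent runs of length $T\ge\bar h_L$ then find blocks
with $\|G_\ell\|_{*,\ell}^2\le4\lambda_\ell h_\ell\Delta_\ell/T$. Separable problems therefore
only exhibit the largest rectangle $\max_\ell\lambda_\ell h_\ell$. The ratio of $A$ to this
quantity is at most $\min[L,1+\log(\max_\ell h_\ell/\min_\ell h_\ell)]$, and equals $(L+1)/2$
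when $h_\ell=1/\lambda_\ell=2^\ell$. In that example, the entire benefit of having $L$
processors is at stake, and the third statement shows that coupling can destroy it.

The hard function of Appendix~2 may be pictured as a row of sites, each of which lowers the
objective by a bounded amount when it is switched on. The blocks of duration about $\nu$ hold
the Haar coefficients at scale $\nu$ of a copy of the on/off pattern. A job on such a block can
advance the boundary of the pattern by $\nu$ sites. All blocks thus move it at the same speed,
and they compete for the same decrease. On the other hand, a sharp boundary has large Haar
coefficients at every scale. If the copy ignores them, the gradient is large. If it reproduces
them, it pushes the nearby sites to switch on, and the gradient is large again.

\section{The price of never waiting}\label{s:lockfree}

Theorem~\ref{th:lower} leaves open the possibility that lock-free methods also attain
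$T_\epsilon$. We now show that the usual ones do not.

Let $L=P=2$, with exact gradients, Euclidean norms, $X=(x,y)\in\R\times\R^2$ and $h_2=nh_1$ for
an integer $n\ge1$. Processor $\ell$ works on block $\ell$ from time zero and never waits. It
reads $X$ at the start of each job and writes its step at the end. Simultaneous writes are
performed together, before the next reads. Having received the partial derivatives
$g_1,\ldots,g_j$, the first processor takes the step
\begin{equation}\label{fast}
-\eta\,\Big(\varsigma+\sum_{i=1}^jg_i^2\Big)^{-\alpha}g_j,
\qquad\eta,\varsigma>0,\quad 0\le\alpha\le\tfrac12 .
\end{equation}
The step of the second is a multiple of its gradient, chosen by any deterministic rule from the
gradients it has received. Constant stepsizes correspond to $\alpha=0$, and the momentum-less
\al{ASADPREC} with \al{AdaNorm} \cite{WWB} to $\alpha=\frac12$.

\begin{theorem}\label{th:lockfree}
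There is a universal constant $c>0$ with the following property. Suppose that
$\epsilon^2\le c\lambda_2\Delta$. Then, for every method of the above form, there is a function
satisfying Assumptions~\ref{a1} and \ref{a2} such that $\|G(X)\|>\epsilon$ at all iterates
produced up to time $c\sqrt{\lambda_1\lambda_2}\,h_2\,\Delta/\epsilon^2$.
\end{theorem}

\begin{proof}
See Appendix~4.
\end{proof}

\noindent
The parameters of the method may depend on all the constants of the problem. If
$\lambda_1=n\lambda_2$, then $T_\epsilon\le3\lambda_1h_1\Delta/\epsilon^2$. Waiting is slower
by a factor of order $n$, and these lock-free methods by a factor of order at least $\sqrt n$.
They recover at most the square root of the available speedup.

\section{Conclusions and perspectives}\label{s:concl}

We have determined, up to universal constant factors, the worst-case time of parallel
block-wise nonconvex optimization with fixed job durations, for small $\epsilon$ and large
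dimension. In this model, the gain available from heterogeneous blocks is obtained by updating
smooth blocks less often, and no use of stale gradients improves on it by more than a constant
factor.

These are worst-case statements, and we have not attempted to optimize their constants. They do
not contradict gains observed on particular problems, as the separable case shows. Nor do they
cover random durations or unequal processors. Finally, \al{SKIP} uses the Lipschitz constants,
which the methods of \cite{GT} do not. How closely $T_\epsilon$ can be approached without these
constants and without function values remains open.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

\section*{Appendix~1: From chains to arbitrary algorithms}

We first reduce Theorem~\ref{th:lower} to a statement about algorithms which do not guess
undiscovered coordinates. Hiding coordinates in random directions is a standard device
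\cite{CDHS,ACDFSW}, and we prove the version needed here. The universal constant $\kappa\ge1$
is fixed below, large enough for the constructions of Appendices~2 and~3.

A \emph{chain} consists of the following two objects.
\begin{itemize}
\item A $C^2$ function $H$ of $z=(z_1,\ldots,z_L)\in\prod_\ell\R^{N_\ell}$, where $N_\ell\ge0$,
with values in $[0,\Delta]$, bounded gradient and $\|\nabla^2H\|\le\kappa$.
\item Random vectors $\tilde g_\ell(z,\xi)$ with mean $\nabla_\ell H(z)$ and variance at most
$\sigma_\ell^2/\lambda_\ell$.
\end{itemize}
We write $\Phi(z)=\frac12\|z\|^2-H(z)$. Algorithms for a chain are defined as in
Section~\ref{s:model}, a job $(\ell,z)$ returning $\tilde g_\ell(z,\xi)$. A coordinate is
\emph{revealed} once a completed job has returned a nonzero entry for it. An algorithm is
\emph{$\delta$-respecting} if, in every point that it submits or returns, the coordinates not
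yet revealed are at most $\delta$ in absolute value. The chain is \emph{hard until time $T$}
if, for some $\delta>0$, every $\delta$-respecting algorithm which stops by time $T$ returns,
with probability at least $3/4$, a point satisfying
\begin{equation}\label{hard}
\sum_{\ell=1}^L\lambda_\ell\|\nabla_\ell\Phi(z)\|^2\ge64\kappa^2\epsilon^2 .
\end{equation}
\emph{Scaling by $s>0$} means replacing $H(z)$, $\tilde g_\ell(z,\xi)$ and $\delta$ by
$s^2H(z/s)$, $s\tilde g_\ell(z/s,\xi)$ and $s\delta$. This leaves $\kappa$ unchanged, and
multiplies the range of $H$, the variances and the squared gradients by $s^2$.

\begin{lemma}\label{l:lift}
If some chain is hard until time $T$, then the conclusion of Theorem~\ref{th:lower} holds with
$T$ in place of $c\,T_\epsilon$ for all sufficiently large $d=\min_\ell n_\ell$.
\end{lemma}

\begin{proof}
{\em The problem.} We may assume that $X_0=0$. Let $Y_\ell$ be $\sqrt{\lambda_\ell}$ times the
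first column of $X_\ell$. Let $U$ be block diagonal, with blocks
$U_\ell\in\R^{n_\ell\times N_\ell}$ having independent $N(0,1/n_\ell)$ entries. Let
$\chi:\R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. With
$z=U^TY$ and $\chi_R(Y)=\chi(\|Y\|/R)$, define
\[
\varphi(Y)=\tfrac12\|Y\|^2-\chi_R(Y)H(z),\qquad F(X)=\frac{\varphi(Y)}{4\kappa}.
\]
A job on block $\ell$ returns the matrix whose only nonzero column is the first, equal to
\begin{equation}\label{oracle}
\frac{\sqrt{\lambda_\ell}}{4\kappa}
\Big(Y_\ell-H(z)\nabla_\ell\chi_R(Y)-\chi_R(Y)\,U_\ell\,\tilde g_\ell(z,\xi)\Big).
\end{equation}
For both choices of norm, the dual norm of such a matrix is the Euclidean norm of that column,
and $\|Y_\ell\|\le\sqrt{\lambda_\ell}\|X_\ell\|_\ell$.

Call $U$ \emph{good} if
$\|I-U^TU\|\le\min\big[1,\kappa\epsilon/(\sqrt{\lambda_1}\sup\|\nabla H\|)\big]$. The
probability of this event tends to one as $d\to\infty$. If $U$ is good, then $\|U\|^2\le2$ and
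$\|\nabla^2\varphi\|\le1+2\kappa+\calO(1/R)$, which is at most $4\kappa$ for large $R$. This
gives Assumption~\ref{a2}. Assumption~\ref{a1} holds because $F(0)\le0$ and $F\ge-\Delta$.
Assumption~\ref{a3} holds because \eqref{oracle} is unbiased with variance at most
$2\sigma_\ell^2/(16\kappa^2)$.

{\em Large gradients.} Let $U$ be good. If $\|Y\|>R$, then $\|\nabla\varphi(Y)\|\ge R-\calO(1)$,
so that $\|G(X)\|_*>\epsilon$ for large $R$. We fix $R$ accordingly, independently of $d$. If
$\|Y\|\le R$, then
\[
U_\ell^T\nabla_\ell\varphi(Y)=\nabla_\ell\Phi(z)+(I-U_\ell^TU_\ell)\nabla_\ell H(z).
\]
In this case \eqref{hard} implies that
$4\kappa\|G(X)\|_*\ge(8\kappa\epsilon-\kappa\epsilon)/\sqrt2$, and again
$\|G(X)\|_*>\epsilon$.

{\em Hidden coordinates.} Run a given algorithm on $F$ until time $T$. It submits or returns at
most $M_0=P(1+T/\min_\ell h_\ell)+1$ points. Jobs with $\|Y\|\ge2R$ have results which do not
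depend on $U$, and we disregard them. For the other jobs, \eqref{oracle} and $F(X)$ depend on
$U$ only through $z$ and the columns of $U_\ell$ for which $\tilde g_\ell(z,\xi)$ has a nonzero
entry. We call these columns revealed when the job is completed.

Fix a column $q$ of $U_\ell$, and condition on the other columns, the seed and all the samples
$\xi$. Let $Y^1,Y^2,\ldots$ be the points of norm less than $2R$ submitted or returned before
$q$ is revealed. Orthonormalize the $Y^k_\ell$ in this order into vectors $w_k$, with $w_k=0$
if no new direction appears. Whether $Y^k$ exists, and its value if it does, are determined by
the numbers $\ip{q,w_j}$ for $j<k$. Given these numbers, $\ip{q,w_k}$ is therefore either zero
or distributed as $N(0,1/n_\ell)$. Hence $\E{\sum_k\ip{q,w_k}^2}\le M_0/d$. Since
$\ip{q,Y^k_\ell}^2\le4R^2\sum_j\ip{q,w_j}^2$, Markov's inequality and a union bound show that
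the $\delta$-respecting condition is violated by some $z=U^TY$ with probability at most
\[
\frac{4R^2M_0}{\delta^2d}\sum_{\ell=1}^LN_\ell .
\]
This tends to zero as $d\to\infty$, uniformly in the algorithm.

{\em Conclusion.} Consider the algorithm for the chain which draws $U$ and simulates the given
one, submitting $U^TY$ for every job with $\|Y\|<2R$. It returns $U^TY$ if the simulated
algorithm stops by time $T$ at a point with $\|Y\|\le R$, and zero otherwise. It also stops and
returns zero if it is about to violate the $\delta$-respecting condition. This algorithm is
$\delta$-respecting. For large $d$, with probability greater than $1/2$, the matrix $U$ is
good, no violation occurs and \eqref{hard} holds. On this event, the given algorithm either has
not stopped by time $T$ or returns a point with $\|G(X)\|_*>\epsilon$. It thus fails with
probability greater than $1/2$ for some fixed good $U$.
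\end{proof}

\noindent
The constructions below use two fixed nondecreasing $C^\infty$ functions $u$ and $\rho$ such that
\begin{gather*}
u=0\mbox{ on }(-\infty,\tfrac12],\qquad u=1\mbox{ on }[1,\infty),\qquad u'\le4,\\
0\le\rho\le6,\qquad\rho'\le1,\qquad\rho'=1\mbox{ on }[-2,2],\qquad\rho'=0\mbox{ outside }[-3,3].
\end{gather*}

\section*{Appendix~2: Detailed analysis for the span}

Let $\bar\nu\ge4$ be a power of four and $M\ge2\bar\nu$ a multiple of $\bar\nu$. We call
$1,\ldots,M$ \emph{sites}. We use two shifted dyadic grids, a familiar device in harmonic
analysis. For $g\in\{0,1\}$, let $\calD^g$ be the family of the intervals
\[
g\,\frac{\bar\nu-1}3+\{k2^j+1,\ldots,(k+1)2^j\},\qquad k\in\mathbb{Z},\quad2\le2^j\le\bar\nu,
\]
which are contained in $\{1,\ldots,M\}$. The shift is odd, so the two families are disjoint. If
$I$ has halves $I^-$ and $I^+$, let $\psi_I=(\one_{I^-}-\one_{I^+})/\sqrt{|I|}$. Within each
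family these Haar vectors are orthonormal. For $I_0\in\calD^g$, the $\psi_I$ with
$I\in\calD^g$ and $I\subseteq I_0$ form a basis of the vectors on $I_0$ with zero mean.

The variables $z=(x,y)$ consist of one $x_i$ for each site and one $y_I$ for each
$I\in\calD^0\cup\calD^1$. Define
\[
\zeta^g=\sum_{I\in\calD^g}y_I\psi_I,\qquad
Q_i=\one_{\{1,\ldots,\bar\nu\}}(i)+(\zeta^0_i)^2+(\zeta^1_i)^2+\sum_{I\ni i}\frac{y_I^2}{|I|},
\]
the last sum being over both families. Let $\theta=1/150$ and $a=\theta^3/48$. Fix a
nondecreasing $C^\infty$ function $v$ with $v=0$ on $(-\infty,a/4]$, $v'\ge2$ on $[a/2,1]$ and
$v'=0$ on $[2,\infty)$. Our function is
\begin{equation}\label{H}
H(x,y)=\sum_{i=1}^M\Big[v(x_i)+a\,\rho(x_i)\,u(Q_i/\theta^2)
+u(x_i)\big(\rho(\zeta^0_i)+\rho(\zeta^1_i)\big)\Big].
\end{equation}
The set of sites which are off and not being pushed is
\[
V=\{i\mid x_i\le\tfrac12\mbox{ and }Q_i<\theta^2\}.
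\]
Finally, the \emph{position} of $x_i$ is $i$ and that of $y_I$ is $\max I$.

\begin{lemma}\label{l:basic}
For a universal $\kappa$, the function \eqref{H} satisfies $0\le H\le\kappa M$ and
$\|\nabla^2H\|\le\kappa$, and its gradient is bounded. Suppose moreover that $m\ge\bar\nu$ and
that all coordinates with position larger than $m$ are at most $\delta=a/8$ in absolute value.
Then every site $i>m$ belongs to $V$ and satisfies $\partial H/\partial x_i=0$, and
$\partial H/\partial y_I=0$ whenever $\min I>m$.
\end{lemma}

\begin{proof}
The $i$-th term of \eqref{H} is a function of $x_i$ and of the vector
$s_i=\big(\zeta^0_i,\zeta^1_i,(y_I/\sqrt{|I|})_{I\ni i}\big)$. Its value, gradient and Hessian
with respect to $(x_i,s_i)$ are bounded by universal constants, whatever the length of $s_i$.
Indeed, $Q_i$ is $\|s_i\|^2$ or $1+\|s_i\|^2$, and $u(Q_i/\theta^2)$ is constant for
$\|s_i\|\ge\theta$. The $s_i$ are linear in $y$ and $\sum_i\|s_i\|^2=2\|y\|^2$. The first claims
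follow.

For $i>m$, the $i$-th term involves only coordinates with position larger than $m$. Thus
$x_i<a/4$ and
\[
Q_i\le2\Big(\delta\sum_{j\ge1}2^{-j/2}\Big)^2+2\delta^2\le14\delta^2<\tfrac12\theta^2 .
\]
Hence $i\in V$ and this term vanishes in a neighbourhood of $(x,y)$. The variables $x_i$ with
$i>m$ and $y_I$ with $\min I>m$ appear in no other terms.
\end{proof}

\noindent
The next lemma is the heart of the argument. It shows that the gradient is large at all scales
simultaneously.

\begin{lemma}\label{l:scales}
Suppose that the last $\bar\nu$ sites belong to $V$. Then, for every power of four $\nu$ with
$4\le\nu\le\bar\nu$,
\begin{equation}\label{scales}
\sum_{i=1}^M\Big(\frac{\partial\Phi}{\partial x_i}\Big)^2
+\sum_{|I|\le\nu}\Big(\frac{\partial\Phi}{\partial y_I}\Big)^2\ge c_0\,\nu,
\qquad\mbox{where }c_0=\Big(\frac{a\theta}2\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{scales} fails, and write $\alpha_I=|V\cap I|/|I|$.

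{\em Step 1: a window containing the boundary.} List the intervals of length $\nu$ of both
families from left to right. Since $(\bar\nu-1)/3$ equals $(\nu-1)/3$ modulo $\nu$, consecutive
intervals are shifted by $(\nu-1)/3$ or $(2\nu+1)/3$, hence by at most $3\nu/4$. Their
densities $\alpha_I$ therefore differ by at most $3/4$. The first interval has density zero,
because $Q_i\ge1$ there, and the last has density one. Consequently some $I_0\in\calD^g$ of
length $\nu$ has density
\[
\alpha=\alpha_{I_0}\in[\tfrac18,\tfrac78].
\]
From now on we write $\zeta=\zeta^g$, $u_i=u(x_i)$ and $\|w\|_0^2=\nu^{-1}\sum_{i\in I_0}w_i^2$.
Sums over $I$ are over the intervals of $\calD^g$ contained in $I_0$.

{\em Step 2: almost all sites outside $V$ are on.} Since $\rho$ and $u'$ are nonnegative,
\[
\frac{\partial\Phi}{\partial x_i}\le x_i-v'(x_i)-a\,\rho'(x_i)\,u(Q_i/\theta^2).
\]
Let $i\notin V$ and $u_i\ne1$, so that $x_i<1$. If $x_i\ge a/2$, the right-hand side is at most
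$-1$. If $x_i<a/2$, then $Q_i\ge\theta^2$, and the right-hand side is at most $-a/2$ for
$x_i\ge-2$ and at most $-2$ otherwise. There are thus at most $4c_0\nu/a^2=\theta^2\nu$ such
sites. As $u_i=0$ on $V$, the vector $\mathbf{u}=(u_i)$ satisfies
\begin{equation}\label{binary}
\|\mathbf{u}-(1-\one_V)\|_0\le\theta .
\end{equation}

{\em Step 3: $\zeta$ is a copy of the pattern.} Define
\[
r_i=\zeta_i-u_i\rho'(\zeta_i),\qquad
\mu_i=\frac{2a}{\theta^2}\,\rho(x_i)\,u'(Q_i/\theta^2)\in[0,\theta],
\]
and let $\bar\mu_I$ be the mean of $\mu$ on $I$. Differentiating \eqref{H} and using
$y_I=\ip{\zeta,\psi_I}$, we obtain
\[
\ip{r,\psi_I}=\frac{\partial\Phi}{\partial y_I}+\bar\mu_Iy_I+\ip{\mu\zeta,\psi_I},
\]
where the product $\mu\zeta$ is componentwise. If $\bar r$ is the mean of $r$ on $I_0$,
Parseval's identity and the failure of \eqref{scales} give
\[
\|r-\bar r\|_0\le\theta+2\theta\|\zeta\|_0 .
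\]
On $V$ we have $|r_i|=|\zeta_i|<\theta$. Restricting to $V\cap I_0$ yields
$|\bar r|\sqrt\alpha\le\theta\sqrt\alpha+\|r-\bar r\|_0$, and so
$|\bar r|\le\theta+3\|r-\bar r\|_0$. Since $\|\zeta\|_0\le1+\|r\|_0$,
\[
\|r\|_0\le\theta+4\|r-\bar r\|_0\le13\theta+8\theta\|r\|_0 ,
\]
whence $\|r\|_0\le14\theta$. If $|\zeta_i|\le2$, then $\zeta_i-u_i=r_i$. Otherwise $|r_i|\ge1$
and $|\zeta_i-u_i|\le|r_i|+1\le2|r_i|$. Combined with \eqref{binary}, this shows that
$\|\zeta-(1-\one_V)\|_0\le29\theta$. With $c_I=\ip{\one_V,\psi_I}$, we deduce that
\begin{equation}\label{copy}
\sum_I(y_I+c_I)^2\le(29\theta)^2\nu .
\end{equation}

{\em Step 4: the copy pushes the sites of $V$.} By the definitions of $Q_i$ and $V$,
\[
\sum_I\alpha_Iy_I^2=\sum_{i\in V\cap I_0}\;\sum_{I\ni i}\frac{y_I^2}{|I|}\le\theta^2\nu .
\]
Since $\alpha_I\le1$, the triangle inequality and \eqref{copy} imply that
\begin{equation}\label{small}
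\sum_I\alpha_Ic_I^2\le(30\theta)^2\nu=\frac\nu{25}.
\end{equation}
But this sum can be computed exactly. The halves of $I$ have densities
$\alpha_I\pm c_I/\sqrt{|I|}$, so that
\[
|I^-|\,\alpha_{I^-}^3+|I^+|\,\alpha_{I^+}^3-|I|\,\alpha_I^3=3\alpha_Ic_I^2 .
\]
The sum of these identities telescopes down to single sites, whose densities are zero or one.
Thus
\[
\sum_I\alpha_Ic_I^2=\frac{\alpha-\alpha^3}3\,\nu\ge\frac{21}{512}\,\nu>\frac\nu{25},
\]
which contradicts \eqref{small}.
\end{proof}

\begin{lemma}\label{l:span}
There is a universal $c>0$ such that, if $\epsilon^2\le c\lambda_L\Delta$ and
$T\le cA\Delta/\epsilon^2$, some chain is hard until time $T$.
\end{lemma}

\begin{proof}
Let $\tau=h_1/4$, let $\nu_\ell\ge4$ be the largest power of four not exceeding
$\bar h_\ell/\tau$, and set $\bar\nu=\nu_L$. Let $M$ be the smallest multiple of $\bar\nu$ with
$M\ge2\bar\nu+T/\tau$. We use \eqref{H} with exact gradients
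$\tilde g_\ell=\nabla_\ell H$ and $\delta=a/8$. All the $x_i$ are placed in block~1, and $y_I$
is placed in the first block $\ell$ such that $|I|\le\nu_\ell$. For this block, either $\ell=1$
or $\nu_\ell>\nu_{\ell-1}$. In both cases $\bar h_\ell=h_\ell$, and therefore
$|I|\le h_\ell/\tau$.

We claim that, for a $\delta$-respecting algorithm, all coordinates revealed by time $t$ have
position at most $\bar\nu+t/\tau$. We argue by induction on the completed jobs. For a job on
block $\ell$ started at time $t$, Lemma~\ref{l:basic} applies with $m=\bar\nu+t/\tau$. This job
can only reveal variables $x_i$ with $i\le m$, and variables $y_I$ with $\min I\le m$ and
$|I|\le h_\ell/\tau$. Their positions are at most $m+h_\ell/\tau$, and the job ends at time
$t+h_\ell$. This proves the claim.

At the returned point, the last $\bar\nu$ sites thus belong to $V$, again by
Lemma~\ref{l:basic}. Lemma~\ref{l:scales} with $\nu=\nu_\ell$ gives, for every $\ell$,
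\[
\sum_{j\le\ell}\|\nabla_j\Phi\|^2\ge c_0\nu_\ell\ge\frac{c_0\bar h_\ell}{4\tau}.
\]
Summing by parts and using \eqref{strips},
\[
\sum_{\ell=1}^L\lambda_\ell\|\nabla_\ell\Phi\|^2
=\sum_{\ell=1}^L(\lambda_\ell-\lambda_{\ell+1})\sum_{j\le\ell}\|\nabla_j\Phi\|^2
\ge\frac{c_0A}{4\tau}.
\]
Scaling by $s$ with $s^2=256\kappa^2\epsilon^2\tau/(c_0A)$ now yields \eqref{hard}. Because
$M\le(3\bar h_L+T)/\tau$ and $A\ge\lambda_L\bar h_L$, the scaled function is at most
\[
s^2\kappa M\le\frac{256\kappa^3}{c_0}\Big(\frac{3\epsilon^2}{\lambda_L}+\frac{\epsilon^2T}A\Big).
\]
This does not exceed $\Delta$ if $c$ is small enough.
\end{proof}

\section*{Appendix~3: Detailed analysis for the work}

Here we place on each block an independent probabilistic chain, in the spirit of
\cite{ACDFSW}.

\begin{lemma}\label{l:work}
There is a universal $c>0$ such that, if $\epsilon^2\le c\lambda_L\Delta$ and
\[
0<T\le\frac{c\Delta}{P\epsilon^2}\max\Big[W,\frac{S^2}{\epsilon^2}\Big],
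\]
some chain is hard until time $T$.
\end{lemma}

\begin{proof}
For $x\in\R^K$, with the convention $x_0=1$, let
\[
H_K(x)=2\sum_{k=1}^K\rho(x_k)\,u(x_{k-1}).
\]
This function has values in $[0,12K]$ and a bounded gradient. Its Hessian is tridiagonal, with
norm at most a universal $\kappa$. If $x_K<1$ and $k$ is the first index with $x_k<1$, then
\begin{equation}\label{link}
x_k-\frac{\partial H_K}{\partial x_k}\le x_k-2\rho'(x_k)\le-1 .
\end{equation}
Let $\pi\ge0$ be the largest index with $|x_\pi|>\frac12$. The entries of $\nabla H_K(x)$ beyond
$\pi+1$ vanish, and entry $\pi+1$, if it exists, lies in $[0,2]$. We multiply this entry by
$\xi/p$, where $\xi$ is a Bernoulli variable with mean $p$. The resulting estimate is unbiased
and has variance at most $4(1-p)/p$.

Let $\calE=128\kappa^2\epsilon^2$ and let $w_\ell\ge0$ be weights with sum one. Blocks with
$w_\ell=0$ receive no coordinates. On each other block we place the above chain, scaled by
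$s_\ell$, with
\[
s_\ell^2=\frac{\calE w_\ell}{\lambda_\ell},\qquad
p_\ell=\frac{4\calE w_\ell}{4\calE w_\ell+\sigma_\ell^2},\qquad
K_\ell=\Big\lceil\frac{8PTw_\ell p_\ell}{h_\ell}\Big\rceil ,
\]
and we let $H$ be the sum of these functions. The variance on block $\ell$ is then at most
$\sigma_\ell^2/\lambda_\ell$. Take $\delta$ to be half the smallest of these $s_\ell$.

For a $\delta$-respecting algorithm, a job can raise the largest revealed index in its block by
at most its variable $\xi$. Let $J_\ell$ be the number of jobs on block $\ell$ completed by
time $T$, and $J'_\ell$ the number of those with $\xi=1$. Whether a job is completed by time
$T$ is decided when it starts, so that $\E{J'_\ell}=p_\ell\,\E{J_\ell}$. Since
$\sum_\ell h_\ell J_\ell\le PT$,
\[
\sum_\ell w_\ell\,\mathbb{P}[J'_\ell\ge K_\ell]
\le\sum_\ell\frac{w_\ell p_\ell\,\E{J_\ell}}{K_\ell}\le\frac18 .
\]
With probability at least $3/4$, the blocks with $J'_\ell<K_\ell$ therefore have total weight at
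least $1/2$. The last coordinate of such a block is not revealed, and \eqref{link} gives
$\lambda_\ell\|\nabla_\ell\Phi\|^2\ge\calE w_\ell$ at the returned point. Hence \eqref{hard}
holds.

It remains to bound $H$. We have that
\[
H\le12\sum_\ell s_\ell^2K_\ell\le\frac{12\calE}{\lambda_L}
+96\,PT\calE\sum_\ell\frac{w_\ell^2p_\ell}{\lambda_\ell h_\ell}.
\]
If $W\ge S^2/\epsilon^2$, choose $w_\ell=\lambda_\ell h_\ell/W$. As $p_\ell\le1$, the last sum
is at most $1/W$. Otherwise, choose $w_\ell=\sigma_\ell\sqrt{\lambda_\ell h_\ell}/S$. As
$p_\ell\le4\calE w_\ell/\sigma_\ell^2$, the sum is at most $4\calE/S^2$. In both cases
$H\le\Delta$ if $c$ is small enough.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:lower}}

One of the three terms of \eqref{Teps} is at least $T_\epsilon/3$. For $c$ small enough,
Lemma~\ref{l:span} or Lemma~\ref{l:work} thus provides a chain which is hard until time
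$c\,T_\epsilon$. Lemma~\ref{l:lift} completes the proof.\hfill$\Box$

\section*{Appendix~4: Detailed analysis for lock-free methods}

\subsection*{Proof of Theorem~\ref{th:lockfree}}

We prescribe the gradients seen by the method and then interpolate them, in the manner of
\cite{CGT}. Assume that $X_0=0$. Let $\gamma=2\epsilon$,
$K=\lceil c\sqrt{\lambda_1\lambda_2}\,\Delta/\epsilon^2\rceil$ and $J=nK$. Since
$\epsilon^2\le c\lambda_2\Delta$, we have that $K\le2c\sqrt{\lambda_1\lambda_2}\,\Delta/\epsilon^2$.
It suffices to consider times up to $Kh_2$.

If all the derivatives received by the first processor equal $-\beta$, where $\beta>0$, its
steps \eqref{fast} are $s_j=\eta\beta(\varsigma+j\beta^2)^{-\alpha}$. They satisfy
$s_J\le s_j\le s_J\sqrt{J/j}$ for $j\le J$, and therefore
\[
D(\beta)=\sum_{j=1}^Js_j\le2Js_J .
\]
Let $m$ be the function with $m(0)=0$ whose derivative is one up to $D(\beta)$, decreases
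linearly to zero over a length $4\gamma/\lambda_1$, and then vanishes. For $\beta\le\gamma$,
the function $-\beta m$ has a derivative with Lipschitz constant at most $\lambda_1/4$, and is
bounded below by $-\beta D(\beta)-8\epsilon^2/\lambda_1$.

If $\gamma D(\gamma)\le\Delta/2$, take $\beta=\gamma$ and $F=-\gamma m(x)$. The assumptions hold
for small $c$, and the gradient has norm $2\epsilon$ at all the iterates considered.

Otherwise, by continuity, there is a $\beta\in(0,\gamma)$ with $\beta D(\beta)=\Delta/2$. Let
$x_k=\sum_{j\le nk}s_j$. For $0\le k<K$,
\begin{equation}\label{spacing}
x_{k+1}-x_k\ge ns_J\ge\frac{D(\beta)}{2K}\ge\frac\Delta{8K\epsilon}
\ge\frac{\epsilon}{16c\sqrt{\lambda_1\lambda_2}} .
\end{equation}
Let $e_k$ be the first coordinate vector of $\R^2$ for even $k$ and the second for odd $k$. Let
$y_0=0,y_1,\ldots$ be the iterates of the second processor when it receives the gradients
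$\gamma e_0,\gamma e_1,\ldots$ Define
\[
B_k(y)=\gamma r\sin\Big(\frac{\ip{e_k,y-y_k}}r\Big),\qquad r=\frac{4\gamma}{\lambda_2}.
\]
The step $y_{k+1}-y_k$ is parallel to $e_k$, and hence orthogonal to $e_{k+1}$. It follows that
\begin{equation}\label{Bk}
B_k(y_k)=B_{k+1}(y_k)=0,\qquad\nabla B_k(y_k)=\gamma e_k,\qquad
\nabla B_{k+1}(y_k)=\gamma e_{k+1}.
\end{equation}
For $x\in[x_k,x_{k+1}]$ with $0\le k<K$, set
\[
F(x,y)=-\beta m(x)+(1-\vartheta)B_k(y)+\vartheta B_{k+1}(y),\qquad
\vartheta=u\Big(\frac{x-x_k}{x_{k+1}-x_k}\Big).
\]
Extend $F$ by $-\beta m(x)+B_0(y)$ for $x\le0$ and by $-\beta m(x)+B_K(y)$ for $x\ge x_K$. The
function $F+\beta m$ is then smooth.

We have that $|B_k|\le16\epsilon^2/\lambda_2$, $\|\nabla B_k\|\le2\epsilon$ and
$\|\nabla^2B_k\|\le\lambda_2/4$. In the variables $(\sqrt{\lambda_1}x,\sqrt{\lambda_2}y)$, the
terms $\beta m''$ and $\nabla^2B_k$ each contribute at most $1/4$ to the Lipschitz constant of
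the gradient. By \eqref{spacing}, the terms involving the first and second derivatives of
$\vartheta$ contribute $\calO(c)$ and $\calO(c^2)$. Moreover,
$F(0)-\inf F\le\Delta/2+24\epsilon^2/\lambda_2$. Assumptions~\ref{a1} and \ref{a2} thus hold if
$c$ is small enough.

Finally, \eqref{Bk} shows that, for $x\in[x_k,x_{k+1}]$,
\[
\frac{\partial F}{\partial x}(x,y_k)=-\beta,\qquad
\nabla_yF(x,y_k)=\gamma\big((1-\vartheta)e_k+\vartheta e_{k+1}\big).
\]
By induction, the method is at $(x_k,y_k)$ at time $kh_2$, and both processors receive exactly
the prescribed gradients. At every iterate, the gradient with respect to $y$ has norm at least
$\gamma/\sqrt2>\epsilon$.\hfill$\Box$

\end{document}
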